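# Estimating a Schur Basis of Any Matrix in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether invariant subspaces of an $n\times n$ complex matrix can be approximated at a polynomial cost that depends only on $n$ and on the accuracy $\varepsilon$. We assume exact arithmetic. The error is measured against the invariant subspaces of the given matrix, not those of a nearby matrix.

We give a deterministic algorithm that, for every matrix, returns a matrix within $\varepsilon$ of an exact Schur basis, with the order of the eigenvalues chosen by the algorithm. The number of arithmetic operations and comparisons is polynomial in $n$ and $\log(1/\varepsilon)$, and only rational functions of polynomial degree are computed. If roots of positive numbers are also available at unit cost, then $O(n^\omega\log\log n+n\log^2 n\,\log\log(1/\varepsilon))$ operations suffice, where $\omega>2$ is a feasible exponent for matrix multiplication. No eigenvalue gap or condition number enters these bounds.

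We also prove that the order cannot be prescribed within polynomial degree. A rational algorithm of bounded cost that approximates the dominant invariant subspace of dimension $n/2$ must have degree at least $2^{n/2-1}$. This holds even if the algorithm is randomized and the relevant eigenvalue ratio is below $1/3$.

**Key words.** invariant subspaces, Schur form, distribution-free bounds, forward error, strongly polynomial algorithms.

## 1 Introduction

A Schur basis of an $n\times n$ complex matrix $A$ is a unitary matrix $Q$ such that $Q^*AQ$ is upper triangular. For every $k$, its first $k$ columns span an invariant subspace. If $A$ is normal, the columns are eigenvectors. We study the cost of approximating such a basis when nothing is known about $A$.

Kuczyński and Woźniakowski [14] showed that the power method with a random start estimates the largest eigenvalue of a positive definite matrix at a rate independent of the spectrum. Del Corso [8] asked whether such distribution-free bounds exist for the eigenvector. She showed that for the power method they do not, since its worst case randomized error does not decrease with the number of steps. The Lanczos method is analyzed in [9].

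We ask the same question for all algorithms, all matrices, and invariant subspaces of all dimensions. Some bound independent of $A$ exists by Tarski's theorem, because there is a finite net of possible answers, each correct on a semialgebraic set of inputs. The issue is whether the bound is polynomial.

A single eigenvector is defined over an extension of degree at most $n$, and is within reach of the usual methods for algebraic numbers [4]. An invariant subspace of dimension $k$ has in general degree $\binom nk$, and a complete flag of invariant subspaces has degree $n!$. Approximate eigenvectors do not solve the problem, because the eigenvectors may be so close to dependent that no accuracy fixed in advance determines their span. An exact Schur basis of a nearby matrix does not solve it either.

We prove the following results in exact arithmetic.

- Some Schur basis of every complex matrix can be approximated within $\varepsilon$ by a deterministic strongly polynomial algorithm. The rational functions that it computes have polynomial degree (Theorem 5.4).
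- If radicals are allowed, the cost drops to $O(n^\omega\log\log n+n\log^2n\,\log\log(1/\varepsilon))$ (Theorem 5.3).
- No rational algorithm of bounded cost and of degree less than $2^{n/2-1}$ approximates the dominant invariant subspace of dimension $n/2$, even with a random start (Theorem 3.1).

Thus, among rational algorithms of polynomial degree, distribution-free bounds exist for a suitably chosen Schur basis, but not for the one to which the block power method converges.

The upper bounds have two main ingredients. The first is an explicit polynomial that maps the distinct eigenvalues, however they are clustered, to points whose separation depends only on $n$. The second is that there is always an order of the eigenvectors in which their flag is insensitive to the errors that we make, and that pivoting finds such an order.

Let us compare this with earlier work. The algorithms of Banks, Garza-Vargas, Kulkarni and Srivastava [3] and of Colbrook [6] bound the backward error and, unlike ours, work in finite precision. Sobczyk [20] gives deterministic backward error bounds for Hermitian matrices. Passing from backward to forward error brings in a condition number. Armentano et al. [1] approximate true eigenpairs at a cost that is polynomial on the average. Dey et al. [11] approximate the Jordan form of an integer matrix at a cost that depends on the length of the entries.

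The closest results are those of Renegar [19] and Pan [17] on polynomial zeros, and of Pan and Chen [18], who approximate eigenvalues at a cost independent of the matrix and derive eigenspaces from eigenvalues. We know of no earlier polynomial bound, independent of the matrix, for approximating an exact Schur basis.

Several of our tools are classical. We use Lagrange's equation of squared differences, computed as in [5], and the Newton polygon estimates of Ostrowski [16]. The role of leading minors in Proposition 5.2 goes back to Wilkinson's analysis of the QR algorithm [21]. The bases of Section 5.4 are approximate barycentric spanners in the sense of [2]. The restriction to polynomial degree comes from Koiran's weak model [13], where degree arguments were used for lower bounds by Cucker, Shub and Smale [7].

Section 2 fixes the model of computation and lists the results that we quote. Section 3 contains the lower bound. Section 4 constructs the separating polynomial, and Section 5 gives the two algorithms. Section 6 lists what remains open.

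## 2 Definition of the Problem

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf e_j$ for the coordinate vectors. If $Y$ has full column rank, $\operatorname{orth}(Y)$ is the result of Gram–Schmidt orthonormalization of its columns.

Let $0<\varepsilon<1/4$. We call $\tilde Q$ an *$\varepsilon$-Schur basis* of $A$ if
$$\|\tilde Q-Q\|\le\varepsilon\quad\text{for some Schur basis } Q \text{ of } A.$$

Suppose that the eigenvalues are ordered by decreasing modulus and that $|\lambda_k|>|\lambda_{k+1}|$. The *dominant subspace* $\mathcal Z_k$ is the invariant subspace belonging to $\lambda_1,\dots,\lambda_k$. The *error* of an $n\times k$ matrix as an approximation of $\mathcal Z_k$ is its distance from the set of orthonormal bases of $\mathcal Z_k$.

For given $n$ and $\varepsilon$, an algorithm is a finite computation tree whose inputs are the real and imaginary parts of the entries of $A$. Its *cost* is the depth of the tree, so the cost never depends on $A$.

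- A *rational algorithm* uses real constants, the four arithmetic operations and comparisons.
- An *algorithm with radicals* may also take the positive $h$-th root of a positive number in one operation.
- A *randomized* algorithm also reads finitely many random real numbers independent of $A$, such as a random starting block.

Along a path of a rational algorithm, every computed number is a rational function of the inputs and of the random numbers. The *degree* of the algorithm is the largest degree, with respect to the inputs, of the numerators and denominators of these functions in lowest terms.

A rational algorithm is *strongly polynomial* if its cost is polynomial in $n$ and $\log(1/\varepsilon)$ and if, on rational inputs, all computed numbers have length polynomial in the input length and $\log(1/\varepsilon)$. Our algorithms are given by a single program for all $n$ and $\varepsilon$.

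We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The symbol $\tilde O$ hides powers of the logarithm of its argument. We use four known facts.

**(F1)** Inversion, Gaussian elimination with partial pivoting, the Cholesky factorization and $\operatorname{orth}$ cost $O(n^\omega)$, the last two with square roots; see [10].

**(F2)** In $O(n^\omega\log\log n)$ operations one computes a nonsingular matrix $K$, made of chains $\mathbf v,A\mathbf v,A^2\mathbf v,\dots$, such that $K^{-1}AK$ is block upper triangular with companion matrices on the diagonal [15, Theorem 4.1]. In particular, $K^{-1}AK$ is upper Hessenberg.

**(F3)** For polynomials of degree at most $m$, the following cost $\tilde O(m)$: products, division, modular inversion, squarefree factorization, Taylor shifts, and conversion between coefficients and the first $m$ power sums of the zeros; see [5, 12].

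**(F4)** If a monic polynomial of degree $m$ has its zeros in the unit disc, all of them can be approximated within $2^{-b}$ in $O(m\log^2m\,(\log^2m+\log b))$ operations, radicals being allowed. If the coefficients have rational real and imaginary parts, the zeros can be approximated in polynomially many bit operations [17].

## 3 Worst Case Matrices

We first show that the dominant subspace is hard to approximate. The worst case matrices of [8] have an eigenvalue ratio close to one. Here the ratio is small, and the difficulty comes from non-normality.

**Theorem 3.1** *Let $n=2k$. Consider a deterministic or randomized rational algorithm, of any finite cost, whose degree is less than $2^{k-1}$. Then there is a real matrix with $n$ distinct positive eigenvalues and $\lambda_{k+1}/\lambda_k<1/3$ for which, with probability greater than $1/3$, the algorithm fails to approximate $\mathcal Z_k$ with error at most $1/2$.*

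**Proof.** Let $a_1,\dots,a_k\in(1,4)$ be distinct, and set
$$B=\begin{pmatrix}2I&I\\ \operatorname{diag}(a_j)&2I\end{pmatrix},\qquad t^*=\sum_{j=1}^k\sqrt{a_j}.$$
The eigenvalues of $B$ are $2\pm\sqrt{a_j}$, so they have the required properties. Its dominant subspace consists of the pairs $(\mathbf x,\mathbf y)$ with $y_j=\sqrt{a_j}\,x_j$.

For real $t$ and $\delta>0$, let $G$ be the linear map $(\mathbf x,\mathbf y)\mapsto\mathbf z$ given by
$$z_j=\frac{x_j-x_k}{\delta^2},\quad z_{k+j}=\delta y_j\quad(j<k),\qquad z_k=\frac{y_1+\dots+y_k-tx_k}{\delta},\qquad z_{2k}=x_k.$$
Solving for $\mathbf x$ and $\mathbf y$, we see that the entries of both $G$ and $G^{-1}$ are Laurent polynomials in $\delta$ and have degree at most one in $t$. Hence the entries of $A(t,\delta)=GBG^{-1}$ have degree at most two in $t$.

Take $\mathbf x=\delta^2\mathbf e_j$ for $j<k$, and then $\mathbf x=(1,\dots,1)^T$. This shows that the dominant subspace of $A(t,\delta)$ is spanned by
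$$\mathbf e_j+O(\delta)\quad(j<k),\qquad \frac{t^*-t}{\delta}\,\mathbf e_k+\mathbf e_{2k}+O(\delta).$$
Let $A_\delta=A(t^*,\delta)$ and $A'_\delta=A(t^*+\sqrt\delta,\delta)$. As $\delta\to0$, their dominant subspaces tend to the spans of $\mathbf e_1,\dots,\mathbf e_{k-1},\mathbf e_{2k}$ and of $\mathbf e_1,\dots,\mathbf e_k$, respectively. The first limit contains a unit vector orthogonal to the second. Therefore any orthonormal bases $Q_\delta$ and $Q'_\delta$ of the two dominant subspaces satisfy
$$\|Q_\delta-Q'_\delta\|\ge\sqrt2-o(1).\tag{1}$$

Fix the random numbers, and let $\mathbb F_0$ be the countable field generated by them and by the constants of the algorithm. For almost every $(a_1,\dots,a_k)$, the $a_j$ are algebraically independent over $\mathbb F_0$. Let $\mathbb F=\mathbb F_0(a_1,\dots,a_k)$. Every change of signs of the $\sqrt{a_j}$ is then an automorphism over $\mathbb F$, and the $2^k$ signed sums are distinct. So $t^*$ has degree $2^k$ over $\mathbb F$.

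We claim that, for all small $\delta$, the algorithm fails on $A_\delta$ or on $A'_\delta$. Suppose that it succeeds on both along a sequence $\delta\to0$. Passing to a subsequence, we may assume that it always follows the same path on $A_\delta$.

Let $P$ be the numerator or the denominator of a function computed on this path. Then $P(A(t,\delta))$ is a Laurent polynomial in $\delta$ whose coefficients belong to $\mathbb F[t]$ and have degree less than $2^k$. Either it vanishes identically, or
$$P(A(t,\delta))=\delta^j\,(p(t)+O(\delta))$$
uniformly for bounded $t$, with $p\ne0$. In the second case $p(t^*)\neq0$, because the degree of $p$ is too small. Thus $P(A_\delta)$ and $P(A'_\delta)$ are both zero, or their ratio tends to one. The first case does not occur for a denominator, since the run on $A_\delta$ does not divide by zero.

By induction along the path, for small $\delta$ all comparisons have the same outcome on $A'_\delta$ as on $A_\delta$. The outputs on $A_\delta$ are bounded, so the difference between the two outputs tends to zero. Since both errors are at most $1/2$, this contradicts (1), and the claim follows.

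Finally, choose the $a_j$ independently and uniformly in $(1,4)$. By Fubini's theorem and Fatou's lemma, the upper limit as $\delta\to0$ of the sum of the two success probabilities is at most one. Hence there are $\delta$ and distinct $a_j$ for which this sum is less than $4/3$. One of $A_\delta$ and $A'_\delta$ is then the required matrix. □

## 4 Separating the Eigenvalues

Let $D$ be a monic polynomial of degree $m\ge2$ with distinct complex zeros $\lambda_1,\dots,\lambda_m$, listed in any order. In this section we construct a polynomial whose values at these zeros are well separated. The construction never approximates the zeros. It uses only the orders of magnitude of their distances.

### 4.1 The Scales of the Distances

Let $N=m(m-1)/2$, and let $d_1\ge\dots\ge d_N>0$ be the distances $|\lambda_i-\lambda_j|$, $i<j$. Write
$$\prod_{i<j}\bigl(y-(\lambda_i-\lambda_j)^2\bigr)=\sum_{k=0}^N\gamma_k\,y^{N-k}.\tag{2}$$
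Let $\bar\gamma_0,\dots,\bar\gamma_N$ be the least log-concave majorant of $|\gamma_0|,\dots,|\gamma_N|$, and set $s_k=(\bar\gamma_k/\bar\gamma_{k-1})^{1/2}$. If $i<l$ are consecutive vertices of the upper convex hull of the points $(k,\log|\gamma_k|)$ with $\gamma_k\ne0$, then
$$s_k^{\,4(l-i)}=|\gamma_l/\gamma_i|^2\qquad(i<k\le l).\tag{3}$$

**Lemma 4.1** *For every $k$ we have $2^{-N}\le d_k/s_k\le2^N$. With radicals, all the $s_k$ can be computed in $\tilde O(m^2)$ operations.*

**Proof.** Let $M_k=(d_1\cdots d_k)^2$. This sequence is log-concave, and $|\gamma_k|\le2^NM_k$. Hence $\bar\gamma_k\le2^NM_k$.

For the converse, let $r=s_k^2$. By log-concavity, $\bar\gamma_jr^{-j}$ is largest at $j=k$. Landau's inequality bounds the Mahler measure of a polynomial by the sum of the moduli of its coefficients. Applied to (2) after scaling $y$ by $r$, it gives
$$M_kr^{-k}\le\prod_{l}\max(1,d_l^2/r)\le\sum_j|\gamma_j|r^{-j}\le(N+1)\,\bar\gamma_kr^{-k}.$$
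Thus $2^{-N}\le\bar\gamma_k/M_k\le2^N$. Taking consecutive quotients proves the first claim.

To compute (2), find the power sums $\pi_k=\sum_i\lambda_i^k$ for $k\le2N$, and let $\phi(z)=\sum_k\pi_kz^k/k!$. The coefficient of $z^k/k!$ in $\phi(z)\phi(-z)$ is $\sum_{i,j}(\lambda_i-\lambda_j)^k$. This gives the power sums of the zeros of (2), and hence the $\gamma_k$, at cost $\tilde O(N)$ by (F3). The hull requires $O(N)$ comparisons between products of powers of the $|\gamma_k|^2$, with exponents at most $N$. We then use (3). □

Set
$$L=4m,\qquad\Gamma=2^NL,\qquad\beta=\Gamma^{-2N}.$$
Let $k_1=1$, and let $k_2<\dots<k_q$ be the indices $k$ with $s_{k-1}>\Gamma^2s_k$. Define the radii $\rho_c=\Gamma s_{k_c}$ for $c=1,\dots,q$.

**Lemma 4.2** *The radii have the following properties.*

*(a) For each $c$, every distance is at most $\rho_c/L$ or at least $L\rho_c$.*

*(b) For every distance $d$ there is an index $c$ such that $d\ge\beta\rho_c$, and $d\le\rho_{c'}/L$ for all $c'\le c$.*

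*(c) $q\le m-1$.*

**Proof.** By Lemma 4.1, if $k\ge k_c$ then $d_k\le2^Ns_{k_c}=\rho_c/L$. If $k<k_c$ then $d_k\ge2^{-N}s_{k_c-1}\ge L\rho_c$. This proves (a).

Given $d_k$, let $c$ be the last index with $k_c\le k$. Then
$$d_k\ge2^{-N}s_k\ge2^{-N}\Gamma^{-2(N-1)}s_{k_c}\ge\beta\rho_c,$$
which proves (b).

By (a), the condition $|\lambda_i-\lambda_j|<\rho_c$ defines an equivalence relation. Its classes are strictly refined when $c$ increases, because the pair at distance $d_{k_c}$ is related at level $c$ but not at level $c+1$. At level $q$ there are still at most $m-1$ classes. This proves (c). □

### 4.2 A Separating Polynomial

Let $h_1,\dots,h_q$ be positive integers, which our two algorithms will choose differently. Let $f_c$ be the polynomial of degree less than $m$ such that
$$f_c(\lambda_i)=\sum_{l=1}^mR_c\!\left(\frac{\lambda_i-\lambda_l}{\rho_c}\right),\qquad R_c(u)=\frac{u}{1+u^{h_c}}.\tag{4}$$
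By Lemma 4.2(a), no denominator vanishes. Define
$$\tau=\frac{\beta}{16m},\qquad\sigma=\tau^m,\qquad\theta=\sum_{c=1}^q\tau^cf_c,\qquad\theta_i=\theta(\lambda_i).$$
The number $\sigma$ depends only on $m$, and $\log(1/\sigma)=O(m^5)$.

**Theorem 4.3** *For all $c$ and all $i\ne j$ we have*
$$|f_c(\lambda_i)|\le2m,\qquad|\theta_i|\le1,\qquad|\theta_i-\theta_j|\ge\sigma.$$

**Proof.** If $|u|\le1/L$ or $|u|\ge L$, then $|R_c(u)|\le2$. This gives the first two bounds.

Write $h=h_c$. We have $R_c'(u)=(1+(1-h)u^h)/(1+u^h)^2$. Since $L\ge8$,
$$\begin{aligned}|R_c'(u)-1|&\le(8/7)^2(h+2)L^{-h}\le1/m&&\text{for }|u|\le1/L,\\ |R_c'(u)|&\le(7/6)^2h\,|u|^{-h}\le1/m&&\text{for }|u|\ge L-1.\end{aligned}\tag{5}$$

Suppose that $0<|\lambda_i-\lambda_j|\le\rho_c/L$. Let $u_l=(\lambda_i-\lambda_l)/\rho_c$ and $v_l=(\lambda_j-\lambda_l)/\rho_c$. Then
$$\rho_c\,\frac{f_c(\lambda_i)-f_c(\lambda_j)}{\lambda_i-\lambda_j}=\sum_{l=1}^m\frac{R_c(u_l)-R_c(v_l)}{u_l-v_l}.$$
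Each term is the mean of $R'_c$ on the segment from $u_l$ to $v_l$. If $\lambda_l$ belongs to the class of $\lambda_i$ and $\lambda_j$ at level $c$, this segment lies in the first region of (5). Otherwise it lies in the second. The class has at least two elements, so the real part of the sum is at least $2-m\cdot(1/m)=1$. Hence
$$\operatorname{Re}\frac{f_c(\lambda_i)-f_c(\lambda_j)}{\lambda_i-\lambda_j}\ge\frac1{\rho_c}.\tag{6}$$

Now fix $i\neq j$, and take $c$ from Lemma 4.2(b). Inequality (6) holds at every level $c'\le c$, so the contributions of these levels cannot cancel. Therefore
$$\Bigl|\sum_{c'\le c}\tau^{c'}\bigl(f_{c'}(\lambda_i)-f_{c'}(\lambda_j)\bigr)\Bigr|\ge\tau^c\,\frac{|\lambda_i-\lambda_j|}{\rho_c}\ge\beta\tau^c.$$
The remaining levels contribute at most $4m\sum_{c'>c}\tau^{c'}\le8m\tau^{c+1}=\beta\tau^c/2$. Since $c\le m-1$, we get $|\theta_i-\theta_j|\ge\beta\tau^c/2\ge\tau^m$. □

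## 5 Upper Bounds

We identify a polynomial modulo $D$ with the coefficient vector of its remainder. Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials at the zeros of $D$, and let $V$ be the matrix with columns $\ell_i$. The companion matrix of $D$ represents multiplication by $x$, so the columns of $V$ are its eigenvectors. By Theorem 4.3,
$$\ell_i\equiv\prod_{j\ne i}\frac{\theta-\theta_j}{\theta_i-\theta_j}\pmod D.\tag{7}$$

### 5.1 Removing Multiple Eigenvalues

**Lemma 5.1** *In $O(n^\omega\log\log n)$ operations with square roots one can compute monic squarefree polynomials $D_b$, of degrees $m_b$ with $\sum_b m_b=n$, and $n\times m_b$ matrices $H_b$ of full column rank, with the following property. Let $V_b$ be the Lagrange matrix of $D_b$. For any permutation matrices $\Pi_b$, the matrices $\operatorname{orth}(H_bV_b\Pi_b)$, placed side by side, form a Schur basis of $A$.*

**Proof.** Apply (F2), and consider a companion block with polynomial $\chi$. Write $\chi=p_1\cdots p_r$, where $p_u$ is the product of $x-\lambda$ over the distinct zeros $\lambda$ of multiplicity at least $u$. In $\mathbb C[x]/(\chi)$, replace the monomial basis by
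$$x^j\,p_{u+1}\cdots p_r,\qquad 0\le j<\deg p_u,\quad u=1,\dots,r.$$
The elements with index at most $u$ span the ideal generated by $p_{u+1}\cdots p_r$. On the $u$-th quotient, multiplication by $x$ is given by the companion matrix of $p_u$.

We thus obtain a basis $K=[K_1,K_2,\dots]$ in which $A$ is block upper triangular, with the companion matrices of squarefree polynomials $D_b$ on the diagonal. Let $H_b$ be the projection of $K_b$ on the orthogonal complement of the preceding blocks. All the $H_b$ are obtained from one QR factorization of $K$.

The matrix $K\operatorname{diag}(V_b\Pi_b)$ triangularizes $A$. Its orthonormalization is therefore a Schur basis, and the blocks of this basis are $\operatorname{orth}(H_bV_b\Pi_b)$. The cost follows from (F1)–(F3). □

A Schur basis remains one when its columns are multiplied by numbers of modulus one, which we call phases. It is therefore enough to solve the following *block problem*: given $H$ and $D$, approximate $\operatorname{orth}(HV\Pi)$ within $\varepsilon/n$, up to phases, for a permutation $\Pi$ of our choice. For $m=1$ this means normalizing a vector, so we assume $m\ge2$.

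### 5.2 Choosing the Order

A *graded form* with bound $\kappa$ is a factorization
$$HV=X\Delta W,$$
where $X$ has orthonormal columns, $\Delta$ is diagonal with $\Delta_1\ge\dots\ge\Delta_m>0$, and $\|W\|,\|W^{-1}\|\le\kappa$. Its *ratios* are $r_j=\Delta_{j+1}/\Delta_j\in(0,1]$.

The ratios carry all the ill-conditioning, and they can be arbitrarily small. The next result shows that we need them only to absolute accuracy.

**Proposition 5.2** *Let $\tilde X$, $\tilde W$ and $\tilde r_j\in(0,1]$ approximate $X$, $W$ and $r_j$ within $\zeta\le1/(2\kappa)$. Let $\tilde\Delta$ be a positive diagonal matrix with ratios $\tilde r_j$. Let $\Pi$ be the permutation of the columns of $\tilde W$ produced by Gaussian elimination with partial pivoting on $\tilde W^T$. Then, up to phases,*
$$\bigl\|\tilde X\operatorname{orth}(\tilde\Delta\tilde W\Pi)-\operatorname{orth}(HV\Pi)\bigr\|\le7m^3(2m\kappa)^{2m}\zeta.$$

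**Proof.** We have $\|\tilde W\|,\|\tilde W^{-1}\|\le2\kappa$. The elimination gives $\tilde W\Pi=CU$, where $C$ is lower triangular and $U$ is unit upper triangular with entries of modulus at most one. Since $C^{-1}=U(\tilde W\Pi)^{-1}$, every diagonal entry of $C$ has modulus at least $1/(2m\kappa)$. Hence every leading principal minor of $\tilde W\Pi$ has modulus at least $(2m\kappa)^{-m}$.

Fix $k$. Let $\mathbf w_0$ be the exterior product of the first $k$ columns of $W\Pi$. The exterior product of the first $k$ columns of $\Delta W\Pi$, divided by $\Delta_1\cdots\Delta_k$, is $\mathbf w=\Theta\mathbf w_0$. Here $\Theta$ is diagonal, with entries
$$\prod_{j=1}^k\frac{\Delta_{i_j}}{\Delta_j},\qquad i_1<\dots<i_k.$$
Define $\tilde{\mathbf w}=\tilde\Theta\tilde{\mathbf w}_0$ in the same way from $\tilde\Delta$ and $\tilde W$.

Each entry of $\Theta$ is a product of at most $m^2$ ratios. Thus $\|\Theta\|\le1$ and $\|\Theta-\tilde\Theta\|\le m^2\zeta$. Moreover, $\|\tilde{\mathbf w}_0\|\le(2\kappa)^m$ and $\|\mathbf w_0-\tilde{\mathbf w}_0\|\le m(2\kappa)^m\zeta$. It follows that
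$$\|\mathbf w-\tilde{\mathbf w}\|\le2m^2(2\kappa)^m\zeta.$$
The coordinate of $\tilde{\mathbf w}$ with indices $1,\dots,k$ is the $k$-th leading minor of $\tilde W\Pi$, so $\|\tilde{\mathbf w}\|\ge(2m\kappa)^{-m}$. The sine of the angle between $\mathbf w$ and $\tilde{\mathbf w}$ is therefore at most
$$s=2m^2(2m\kappa)^{2m}\zeta.$$

The cosine of this angle is the product of the cosines of the principal angles between the two $k$-dimensional subspaces. Hence their orthogonal projectors differ by at most $s$. Subtracting the projectors for $k$ and $k-1$, we see that the projectors on the $k$-th columns of $\operatorname{orth}(\Delta W\Pi)$ and $\operatorname{orth}(\tilde\Delta\tilde W\Pi)$ differ by at most $2s$. Up to phases, these columns differ by at most $3s$, and the two matrices by at most $3ms$.

Finally, $\operatorname{orth}(HV\Pi)=X\operatorname{orth}(\Delta W\Pi)$, and replacing $X$ by $\tilde X$ adds at most $\zeta$. □

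We call a quantity *moderate* if it is bounded by $2^{p(m)}$, where $p$ is a fixed polynomial independent of $H$ and $D$. By Proposition 5.2, it remains to approximate a graded form with a moderate bound, to an accuracy $\zeta$ with
$$\log(1/\zeta)=m^{O(1)}+\log(n/\varepsilon).\tag{8}$$

### 5.3 An Algorithm with Radicals

**Theorem 5.3** *There is a deterministic algorithm with radicals that computes an $\varepsilon$-Schur basis of every $n\times n$ complex matrix at cost*
$$O\bigl(n^\omega\log\log n+n\log^2n\,\log\log(1/\varepsilon)\bigr).$$

**Proof.** We solve the block problem. Let $\eta=\zeta/(2m)$, with $\zeta$ as in (8).

*Step 1: the separating polynomial.* Compute the radii, and take $h_c=1$. Then (4) becomes
$$f_c(x)\equiv m-\rho_c\,\frac{D'(x+\rho_c)}{D(x+\rho_c)}\pmod D.$$
Since $q<m$, we obtain $\theta$ in $\tilde O(m^2)$ operations. From the remainders of $\theta,\theta^2,\dots,\theta^m$ and the power sums of the $\lambda_i$, we get the power sums of the $\theta_i$. This gives the polynomial $\prod_i(y-\theta_i)$, again at cost $\tilde O(m^2)$.

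*Step 2: approximate Lagrange polynomials.* By (F4), compute numbers $w_i$ with
$$|w_i-\theta_i|\le\eta\,m^{-2}(\sigma/8)^m.$$
Let $\psi_i$ be the Lagrange polynomials at the points $w_j$. These points lie in the disc $|y|\le2$ and are at least $\sigma/2$ apart. Hence $|\psi_i'|\le m(8/\sigma)^m$ on this disc, and
$$|\psi_i(\theta_l)-\psi_i(w_l)|\le\eta/m.$$
Let $\tilde V$ have columns $\psi_i(\theta)\bmod D$. Using the prefix and suffix products of the factors $\theta-w_j$, we compute $\tilde V$ in $\tilde O(m^2)$ operations. Since $\psi_i(\theta)\equiv\sum_l\psi_i(\theta_l)\,\ell_l$, we have
$$\tilde V=V(I+E),\qquad\|E\|\le\eta.\tag{9}$$

*Step 3: a graded form.* Let $Y=H\tilde V$. Apply (F2) to $Y^*Y$, and let $Z$ be the orthonormalization of the resulting basis. The matrix $T=Z^*Y^*YZ$ is Hessenberg and Hermitian. It is therefore tridiagonal, and it is positive definite.

Apply to $T$ the Cholesky factorization with diagonal pivoting. Eliminating any index leaves a tridiagonal matrix on the remaining indices, so this costs $O(m^2)$. We get
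$$P^TTP=U^*\Delta^2U,$$
where $P$ is a permutation, $\Delta$ is nonincreasing, and $U$ is unit upper triangular with entries of modulus at most one.

Set $\tilde W=UP^TZ^*$ and $X=Y\tilde W^{-1}\Delta^{-1}$. Since $Y^*Y=\tilde W^*\Delta^2\tilde W$, the columns of $X$ are orthonormal. By (9),
$$HV=X\Delta W,\qquad W=\tilde W(I+E)^{-1}.$$
We have $\|\tilde W\|\le m$ and $|\det\tilde W|=1$. So this is a graded form with bound $2m^m$, and $\|W-\tilde W\|\le2m\eta=\zeta$. We know $X$ and $\Delta$ exactly, and Proposition 5.2 solves the block problem.

The cost of one block is
$$O\bigl(nm^{\omega-1}\log\log n+m\log^2m\,(\log^2n+\log\log(1/\varepsilon))\bigr).$$
Summing over the blocks and adding the cost of Lemma 5.1 gives the stated bound. □

### 5.4 A Rational Algorithm

Without radicals we cannot compute the radii $\rho_c$, which may be arbitrarily small. Adjoining all of them symbolically could give an extension of exponential degree. We arrange the computation so that only a bounded number of radicals ever meet in one expression.

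**Theorem 5.4** *There is a deterministic, strongly polynomial, rational algorithm that computes an $\varepsilon$-Schur basis of every $n\times n$ complex matrix. Its degree is bounded by a polynomial in $n$.*

**Proof.** A *surd* is a number $z\,r^{1/h}$, stored as a triple, where $z\in\mathbb C$ and $r>0$ have been computed and $h$ is polynomially bounded in $m$. A product or quotient of a bounded number of surds is a surd. The moduli of two surds can be compared by raising them to a common power. In the same way, bisection approximates the real and imaginary parts of a moderate surd within $2^{-b}$ by dyadic rationals, at a cost polynomial in $m$ and $b$.

We again solve the block problem.

*Step 1: rational multiples of the $f_c$.* By (3), the $s_k$ are surds, so we can find the indices $k_c$. Also by (3), for each $c$ there is $h_c\le4N$ such that $\rho_c^{h_c}$ is a computed number. We use these exponents in (4), and set $F_c=\rho_cf_c$.

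By solving a linear system of size $m^2$, we find polynomials $p_j$ such that
$$\frac{x-y}{1+(x-y)^{h_c}/\rho_c^{h_c}}\equiv\sum_{j<m}p_j(x)\,y^j\pmod{D(x),\,D(y)}.$$
Summing over $y=\lambda_1,\dots,\lambda_m$ gives $F_c=\sum_j\pi_jp_j$, where the $\pi_j$ are the power sums of the $\lambda_i$. Thus $F_c$ is computed without radicals.

*Step 2: a well conditioned basis.* For $g\not\equiv0\pmod D$, let $|g|=\max_i|g(\lambda_i)|$. Let $\alpha_1,\dots,\alpha_m$ be the elementary symmetric functions of the values $g(\lambda_i)$. We obtain them from the characteristic polynomial of multiplication by $g$. Define
$$\nu(g)=\max_k|\alpha_k|^{1/k},\qquad\hat g=g/\nu(g).$$
Then $\nu(g)$ is a surd. The standard bounds on the zeros of a polynomial give $|g|/2\le\nu(g)\le m|g|$, and so $|\hat g|\le2$.

We construct sets $\mathcal G_0=\{1\},\mathcal G_1,\dots,\mathcal G_q$. At round $c$, the *candidates* are the nonzero remainders of $F_c^jg$, with $0\le j<m$ and $g\in\mathcal G_{c-1}$. Consider the matrix whose columns are the normalized candidates. Choose a nonzero row and an entry of largest modulus in it. Clear the rest of this row by subtracting multiples of the pivot column, and set that column aside. Repeat until the remaining columns vanish, and let $\mathcal G_c$ consist of the candidates that supplied pivots.

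This elimination can be performed on the unnormalized columns, with surds used only to compare pivots. The elements of $\mathcal G_c$ are linearly independent.

Call the *weight* of a linear combination the sum of the moduli of its coefficients. For the normalized columns, all multipliers have modulus at most one. By induction, the $j$-th reduced pivot column is a combination of the normalized elements of $\mathcal G_c$ of weight at most $2^{j-1}$. Hence every normalized candidate is such a combination, of weight at most $2^m$.

Let $g\in\mathcal G_{c-1}$ and $j<m$. The product $f_c^j\hat g$ is either zero or a normalized candidate multiplied by $\nu(f_c^j\hat g)$. By Theorem 4.3, this factor is at most $(2m)^m$. Since $\nu(1)=m$, induction on $c$ shows that every monomial $f_1^{j_1}\cdots f_c^{j_c}$ with exponents less than $m$ is a combination of the normalized elements of $\mathcal G_c$, of weight at most $m(4m)^{mc}$.

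By (7), each $\ell_i$ is a combination of such monomials of weight at most $(2/\sigma)^m$. Therefore $\mathcal G_q=\{g_1,\dots,g_m\}$ is a basis. If $\hat G$ is the matrix with columns $\hat g_k$, then
$$V=\hat GS,\tag{10}$$
where the entries of $S$ have modulus at most $(4m)^{m^2}(2/\sigma)^m$. The entries of $S^{-1}$ are the values $\hat g_k(\lambda_i)$, which have modulus at most two. So $S$ and $S^{-1}$ are moderate.

*Step 3: approximating $S$.* In the basis $\hat g_1,\dots,\hat g_m$, multiplication by $f_c$ has the moderate matrix
$$M_c=S\operatorname{diag}(f_c(\lambda_i))\,S^{-1}.$$
Its $(j,k)$ entry is a surd. Indeed, it is $\nu(g_j)/(\rho_c\,\nu(g_k))$ times the $(j,k)$ entry of the matrix of multiplication by $F_c$ in the basis $g_1,\dots,g_m$. The coordinate vector $\mathbf o$ of the polynomial $1$ also consists of moderate surds.

We approximate all these surds separately. For any $b$, this gives rational approximations, within $2^{-b}$, of $\mathbf o$ and of
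$$M=\sum_c\tau^cM_c=S\operatorname{diag}(\theta_i)\,S^{-1}.$$
By (7), the $i$-th column of $S$ is
$$\prod_{j\ne i}\frac{M-\theta_jI}{\theta_i-\theta_j}\;\mathbf o.\tag{11}$$

Suppose that $\|S\|\|S^{-1}\|2^{-b}<\sigma/8$. By the Bauer–Fike theorem and continuity, the approximation of $M$ has exactly one eigenvalue within $\|S\|\|S^{-1}\|2^{-b}$ of each $\theta_i$. We approximate these eigenvalues within $2^{-b}$ by (F4), and substitute all the approximations into (11). There are fewer than $m$ factors, their numerators are moderate, and their denominators have modulus at least $\sigma/2$. Thus we obtain $S$ with error at most a moderate multiple of $2^{-b}$.

*Step 4: a graded form.* The Gram–Schmidt process with column pivoting gives
$$H\hat GP=X\Delta U,$$
where $X$ has orthonormal columns, $\Delta$ is nonincreasing, and $U$ is unit upper triangular with entries of modulus at most one.

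We run this process on the vectors $Hg_k$ without normalizing, and again use surds only to compare pivots. It produces orthogonal vectors $\mathbf x_j$ and a unit upper triangular matrix $U^0$. If $\nu_j$ is the value of $\nu$ at the $j$-th pivot, then
$$X\mathbf e_j=\frac{\mathbf x_j}{\|\mathbf x_j\|},\qquad\Delta_j=\frac{\|\mathbf x_j\|}{\nu_j},\qquad U_{ij}=U^0_{ij}\,\frac{\nu_i}{\nu_j}.$$
Hence the entries of $X$ and $U$, and the ratios of $\Delta$, are surds of modulus at most one.

By (10), $HV=X\Delta\,(UP^TS)$ is a graded form with a moderate bound. We approximate it to the accuracy (8), rounding the ratios upward so that they stay in $(0,1]$, and apply Proposition 5.2. The last orthonormalization concerns a matrix with rational real and imaginary parts, and its columns are normalized by bisection. We allow half of the error $\varepsilon/n$ for this normalization.

*Step 5: cost, degree and length.* All the steps above have polynomial cost. We implement Lemma 5.1 by elementary linear algebra, as follows. The chains are selected from the vectors $A^j\mathbf e_i$ by elimination. Each product
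$$p_{u+1}\cdots p_r=\gcd(\chi,\chi',\dots,\chi^{(u)}),\qquad u\ge1,$$
is found as the monic polynomial of least degree in the span of the remainders of $x^j\chi^{(v)}$ modulo $\chi$, with $1\le v\le u$ and $j<\deg\chi$. The matrices $H_b$ are found from normal equations.

Call a *stage* the computation, from earlier results, of polynomially many rational functions that have polynomial degree and rational coefficients of polynomial length. Elimination, the solution of linear systems and unnormalized orthogonalization are stages, since the entries they produce are quotients of minors. So are the computation of characteristic polynomials, Newton's identities, products of polynomially many factors modulo $D$, and comparisons of surds. A composition of a bounded number of stages has polynomial degree, and on rational inputs it produces numbers of polynomial length.

Every number that depends on $A$ is produced by such a composition. This includes the $q$ rounds of Step 2. A round passes on only the choice of $\mathcal G_c$, and every candidate is a product of at most $m^2$ of the polynomials $F_1,\dots,F_q$.

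The results of the bisections are rational constants on each path of the tree. Everything computed from them has degree zero and takes polynomially many bit operations. This proves the bounds on the degree and on the length of the numbers. □

### 5.5 Discussion

Theorems 5.3 and 5.4 make no assumption on $A$. The matrix may be defective or derogatory, and its eigenvalues may be clustered at any number of scales. If $\tilde Q$ is the computed basis, then $\tilde Q^*A\tilde Q$ is within $3\varepsilon\|A\|$ of the exact triangular factor. If $A$ is normal, every column of $\tilde Q$ is within $\varepsilon$ of an exact eigenvector.

The choice of $\Pi$ is what reconciles the upper and lower bounds. In Proposition 5.2, pivoting keeps one coordinate of $\tilde{\mathbf w}$ away from zero. For a prescribed order, the whole vector may be arbitrarily small, and its direction may depend on cancellation among many algebraic numbers. The matrices of Section 3 realize this with the difference $t-\sum_j\sqrt{a_j}$.

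The first $n/2$ columns of a Schur basis ordered by decreasing modulus span the dominant subspace. Theorem 3.1 therefore shows that Theorem 5.4, with its bound on the degree, is false for that order.

Exact arithmetic is needed for bounds of this kind, since an arbitrarily small change of $A$ can move its Schur bases by a fixed amount. We do not propose the algorithms for floating point computation, and we report no numerical tests.

## 6 Conclusions

We have shown that an exact Schur basis of every complex matrix can be approximated in strongly polynomial time, provided that the algorithm chooses the order of the eigenvalues. With radicals, the cost is nearly that of matrix multiplication and is doubly logarithmic in $1/\varepsilon$. The distribution-free bounds that are impossible for the power method [8] thus exist for other algorithms, and even for a complete flag of invariant subspaces of a non-normal matrix. For the dominant subspace of dimension $n/2$, every rational algorithm with such a bound has exponential degree, and randomization does not help.

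Two questions remain open. Theorem 3.1 bounds the degree and not the cost, and repeated squaring reaches exponential degree cheaply. We do not know whether the dominant subspace can be approximated at polynomial cost when the degree is unrestricted. We also do not know whether the cost of Theorem 5.3 can be attained without radicals.
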